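# Multiscale Data Sampling Accelerates Online SGD over Dependent Data without Convex Sample Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batching is a standard remedy for the bias that dependent data introduce into stochastic gradient descent (SGD). For $\phi$-mixing coefficients of order $k^{-\theta}$ with $\theta<1$, Ma et al. (2022) reach accuracy $\epsilon$ with $O(\epsilon^{-1})$ updates and $O(\epsilon^{-1-1/\theta})$ samples, assuming convex sample losses and a smooth objective. We improve both counts and require convexity of the objective only. Our sampling scheme re-estimates past gradients on fresh data at several time scales. For smooth objectives and every $\theta\ne1/2$, it succeeds with probability $1-\delta$ using $O(\epsilon^{-1/2})$ updates and $O(\epsilon^{-\max\{2,1/\theta\}}\log\frac1\delta)$ samples. Both counts are optimal up to constants. For nonsmooth objectives and arbitrary mixing coefficients, the number of updates remains optimal, and the sample complexity is optimal up to an at most polylogarithmic term added to $\log\frac1\delta$. We also show that constant-step SGD with ordinary subsampling or mini-batching has an error floor under these assumptions.

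## 1 Introduction

Stochastic optimization algorithms are often run on streams of correlated observations, as in reinforcement learning, control and time series prediction. On such a stream the current iterate and the next sample both depend on the recent past, so the stochastic gradient is biased.

Ma et al. (2022) showed that the cost of this bias depends on how the stream is sampled. Over $\phi$-mixing data, their bound for periodic subsampling improves on that of Agarwal and Duchi (2013) for plain SGD, and their main theorem gives a further improvement for mini-batches. Each batch is made long enough to have bias at most $\epsilon$. The cost of decorrelating the data is therefore multiplied by the number of updates. The regret bound behind their complexities also requires every sample loss to be convex and the objective to be smooth. This leads to the following question.

* **Q:** *Can one sampling scheme attain both the optimal number of samples and the optimal number of updates over dependent data, when only the objective is convex?*

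We answer it affirmatively, apart from the logarithmic gaps shown in Table 1.

### 1.1 Our Contributions

We introduce *multiscale sampling*. Most updates use a short batch, whose bias may be far larger than $\epsilon$. Occasionally a longer batch is evaluated at a whole block of earlier query points, and its result replaces the earlier estimates for that block. Each update reads one batch, and each sample is used for at most one gradient.

Our main result, Theorem 4.3, is a dimension-free high-probability bound for an accelerated method with this scheme. To describe its consequence, define
$$M(\tau)=1+\sum_{k=1}^{\tau}\frac{\phi(k)}{\sqrt k},\qquad \rho(\tau)=\frac{M(\tau)}{\sqrt\tau}.\tag{1}$$
Let $G$ bound the gradients, $R$ the diameter of the domain, and $L$ the smoothness of the objective, if it is smooth. With $n\le\tau$ updates and $O(\tau(\log\frac1\delta+D^3))$ samples, the error is
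$$O\Big(\min\Big\{\frac{LR^2}{n^2},\frac{GR}{\sqrt n}\Big\}+GR\,\rho(\tau)\Big).$$
Here $D\le\log_2n$ counts time scales and is often bounded. The first term cannot be improved even with exact gradients. The second cannot be improved by any algorithm that sees $O(\tau\log\frac1\delta)$ samples (Theorem 5.1).

We also show that the earlier schemes cannot achieve this. Without convex sample losses, constant-step SGD with subsampling or mini-batching needs $\Omega(\epsilon^{-2-1/\theta})$ samples on nonsmooth problems (Section 3).

**Table 1.** Orders of the sample complexity, with $\ell=\log\frac1\delta$ and $\lambda=\log\frac1\epsilon$. The rates of Ma et al. are as they state them, with the dependence on $\delta$ suppressed.

| | Ma et al. (convex losses, smooth $f$) | This paper, smooth $f$ | This paper, nonsmooth $f$ | Lower bound |
|---|---|---|---|---|
| Geometric | $\epsilon^{-2}$ | $\epsilon^{-2}\ell$ | $\epsilon^{-2}(\ell+(\log^*\frac1\epsilon)^3)$ | $\epsilon^{-2}\ell$ |
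| $\theta\ge1$ | $\widetilde O(\epsilon^{-2})$ | $\epsilon^{-2}\ell$ | $\epsilon^{-2}(\ell+\log^3\lambda)$ | $\epsilon^{-2}\ell$ |
| $\frac12<\theta<1$ | $\epsilon^{-1-1/\theta}$ | $\epsilon^{-2}\ell$ | $\epsilon^{-2}(\ell+\log^3\lambda)$ | $\epsilon^{-2}\ell$ |
| $\theta=\frac12$ | $\epsilon^{-3}$ | $\epsilon^{-2}\lambda^2(\ell+\lambda^3)$ | $\epsilon^{-2}\lambda^2(\ell+\lambda^3)$ | $\epsilon^{-2}\lambda^2\ell$ |
| $0<\theta<\frac12$ | $\epsilon^{-1-1/\theta}$ | $\epsilon^{-1/\theta}\ell$ | $\epsilon^{-1/\theta}\ell$ | $\epsilon^{-1/\theta}\ell$ |
| *Number of updates* | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $\epsilon^{-2}$ | matches both |

### 1.2 Related Work

**Stochastic algorithms over mixing data.** Duchi et al. (2012) analyze mirror descent with convex sample losses. For algebraic mixing their bound gives $O(\epsilon^{-2-1/\theta})$ samples in expectation. Agarwal and Duchi (2013) and Abélès et al. (2025) derive generalization bounds from regret. These analyses decouple the data at a single lag. Recent studies include Fort et al. (2026), on mirror descent with dependent observations, and Sarkar et al. (2026), on Polyak–Łojasiewicz objectives with Markovian noise.

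**Multilevel gradient estimators.** The closest algorithms are those of Dorfman and Levy (2022), Beznosikov et al. (2023) and Solodkin et al. (2024), which use random batch sizes. For uniformly geometrically ergodic Markov chains, Solodkin et al. obtain $\widetilde O(\epsilon^{-1/2})$ updates and $\widetilde O(\tau_{\rm mix}\epsilon^{-2})$ samples in expectation, without convex sample losses. The idea of combining many cheap biased estimates with a few accurate ones comes from this multilevel Monte Carlo literature (see also Hu et al., 2021). Those estimators debias the gradient at the current point and pay for logarithmically many scales. Ours corrects past gradients, which lets it skip most scales. We also treat arbitrary mixing rates and obtain high-probability bounds.

**Tools.** The quantity $M$, and the threshold $\theta=1/2$ for partial sums, come from Maxwell and Woodroofe (2000) and Peligrad et al. (2007). Lemma 4.1 is a variant of their bounds. Our base method is accelerated dual averaging (Nesterov, 2009; Xiao, 2010), analyzed under the smoothness condition of Lan (2012). Overwriting stored gradients is familiar from Le Roux et al. (2012), and maintaining partial sums on a tree from Dwork et al. (2010). Weakening a regularizer to create negative regret terms appears in a different form in Agarwal et al. (2017).

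## 2 Formulation and Assumptions

We consider the problem
$$\min_{w\in\mathcal W}f(w):=\mathbb E_{\xi\sim\mu}[F(w;\xi)].\tag{P}$$
The algorithm has access to a measurable stochastic gradient $g(w;\xi)$. Write $\bar g(w)=\mathbb E_{\xi\sim\mu}[g(w;\xi)]$, and let $w^*$ be a minimizer.

**Assumption 2.1.**

1. $\|g(w;\xi)\|\le G$ for all $w$ and $\xi$.
2. $f$ is convex, with $f(v)\ge f(w)+\langle\bar g(w),v-w\rangle$ for all $v,w\in\mathcal W$.
3. $\mathcal W\subset\mathbb R^d$ is convex and compact, with diameter at most $R$.

This is Assumption 2.1 of Ma et al., written in terms of $g=\nabla F$. The losses $F(\cdot;\xi)$ need not be convex, and $g(\cdot;\xi)$ need not be continuous.

To treat smooth and nonsmooth objectives together, fix $L,H\ge0$ such that
$$f(v)\le f(w)+\langle\bar g(w),v-w\rangle+\tfrac L2\|v-w\|^2+H\|v-w\|\qquad(v,w\in\mathcal W).\tag{2}$$
The choice $(L,H)=(0,2G)$ is always valid. If $\bar g=\nabla f$ is $L$-Lipschitz, we may take $H=0$.

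The samples $\xi_1,\xi_2,\dots$ lie in a standard Borel space and generate a filtration $(\mathcal F_t)_{t\ge0}$.

**Assumption 2.2 ($\phi$-mixing).** For a known nonincreasing $\phi:\{1,2,\dots\}\to[0,2]$ and all $t\ge0$, $k\ge1$,
$$2d_{\rm TV}\big(\mathbb P(\xi_{t+k}\in\cdot\mid\mathcal F_t),\mu\big)\le\phi(k)\quad\text{almost surely}.$$

This is the mixing notion used by Ma et al. If it is given only for $t\ge1$, discard the first sample. We use two examples.

* **Geometric mixing:** $\phi(k)=\min\{2,\phi_0\exp(-ck^\theta)\}$.
* **Algebraic mixing:** $\phi(k)=\min\{2,\phi_0k^{-\theta}\}$.

Monotonicity gives $\phi(\tau)\le\rho(\tau)$. Throughout, $C$ denotes a universal constant that may change between occurrences, and "power of two" means one of $1,2,4,\dots$.

## 3 Complexity of Online SGD with a Fixed Sampling Window

The schemes studied by Ma et al. cut the stream into windows of length $P$ and use the same $B$ positions in each window:
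$$w(t+1)=\Pi_{\mathcal W}\Big(w(t)-\frac\eta B\sum_{\xi\text{ used in window }t}\nabla F(w(t);\xi)\Big).\tag{3}$$
Subsampling has $B=1$, and mini-batching has $B=P$. Their Theorem 5.2 bounds the error of mini-batch SGD in terms of its regret. Their Theorem C.3 bounds that regret for convex losses and smooth $f$, which yields the rates in Table 1.

Under Assumption 2.1 alone, short windows cause an error that no constant step size removes.

**Proposition 3.1.** Fix $\phi$, $P$, the positions used, $\eta>0$ and the number of updates $n$. There is an instance satisfying Assumptions 2.1 and 2.2, with $\mathcal W=[-1,1]^2$, $G=3$, continuously differentiable losses and linear $f$, that has the following property. If (3) starts at the origin, every fixed convex combination $\widehat w$ of its iterates satisfies
$$\mathbb Ef(\widehat w)-f(w^*)=\phi(2P)/2.$$

For algebraic mixing, a worst-case guarantee therefore requires $P=\Omega(\epsilon^{-1/\theta})$. The lower bound on $n$ recalled in Section 5 then gives $nP=\Omega(\epsilon^{-1/2-1/\theta})$ for smooth objectives and $nP=\Omega(\epsilon^{-2-1/\theta})$ for nonsmooth ones.

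## 4 Complexity of Online SGD with Multiscale Sampling

To avoid this product, we let the algorithm act on biased estimates and replace them later.

**Levels.** Choose powers of two $n=m_0>m_1>\dots>m_J$ and batch sizes $B_0,\dots,B_J$. Put $k_j=n/m_j$ and, for $j<J$, $r_j=m_j/m_{j+1}$. The *blocks of level $j$* are the $m_j$ integer intervals $((i-1)k_j,ik_j]$. The *level of step $t$* is $j(t)=\max\{j:k_j\text{ divides }t\}$.

**Links.** Choose $\kappa_0,\dots,\kappa_{J-1}>0$ with sum at most $1/4$. A *link* $(a,b,\gamma)$ consists of two times $a\le b$ and a weight. For each $j<J$ and each block $(a,b]$ of level $j+1$, we list

* the link $(a,b,\kappa_j)$;
* the link $(a,t-1,\kappa_j/r_j)$ for each of the $r_j-1$ steps $t\in(a,b]$ of level $j$.

Sums involving $\gamma$ run over this list. Each step lies in one block of each level, so
$$\sum_{a<t\le b}\gamma\le2\sum_{j<J}\kappa_j\le\frac12\quad\text{for every }t.\tag{4}$$

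**Algorithm.** Let $\alpha_t=\frac{2t}{n(n+1)}$, $y_0=z_0\in\mathcal W$ and $S_0=0$. For $t=1,\dots,n$, write $j=j(t)$, $I_t=(t-k_j,t]$ and $\omega_t=\sum_{s\in I_t}\alpha_s$, and perform the following steps.

1. Set $x_t=y_{t-1}+\frac2{t+1}(z_{t-1}-y_{t-1})$.
2. Skip $B_j$ samples and read the next $B_j$ samples $\xi^{(1)},\dots,\xi^{(B_j)}$. Draw independent indices $s_i\in I_t$ with $\mathbb P(s_i=s)=\alpha_s/\omega_t$, and set
$$S_t=S_{t-k_j}+\frac{\omega_t}{B_j}\sum_{i=1}^{B_j}g(x_{s_i};\xi^{(i)}).\tag{5}$$
3. Set
$$z_t=\Pi_{\mathcal W}\left(\frac{z_0-\eta S_t-\sum_{a<t<b}\gamma z_a}{1-\sum_{a<t<b}\gamma}\right).\tag{6}$$
4. Set $y_t=y_{t-1}+\frac2{t+1}(z_t-y_{t-1})$.

The output is $y_n$. Since (5) starts from $S_{t-k_j}$, it discards all earlier estimates for the block $I_t$. The gradients within one update can be computed in parallel. The number of samples, including skipped ones, is
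$$N\le2\sum_{j=0}^Jm_jB_j.\tag{7}$$

Two lemmas drive the analysis. The first splits the error of a batch into a small bounded part and a centered part.

**Lemma 4.1.** Let Assumption 2.2 hold. Let $h$ be an $\mathbb R^d$-valued function of the sample, determined by $\mathcal F_T$, with $\|h\|\le1$. For every power of two $\tau\le B$,
$$\frac1B\sum_{i=B+1}^{2B}h(\xi_{T+i})-\int h\,d\mu=e'+e'',$$
where $e',e''$ are $\mathcal F_{T+2B}$-measurable and
$$\|e'\|\le\phi(\tau),\qquad\mathbb E[e''\mid\mathcal F_T]=0,\qquad\mathbb E\Big[\exp\Big(\frac{B\|e''\|^2}{CM(\tau)^2}\Big)\Bigm|\mathcal F_T\Big]\le2.$$

The second shows that (6) keeps the usual regret bound of dual averaging and gains a negative term for every link.

**Lemma 4.2.** For any vectors $S_0=0,S_1,\dots,S_n$ and any $u\in\mathcal W$, the points (6) satisfy
$$\sum_{t=1}^n\langle S_t-S_{t-1},z_t-u\rangle\le\frac{R^2}{2\eta}-\frac1{4\eta}\sum_{t=1}^n\|z_t-z_{t-1}\|^2-\frac1{2\eta}\sum_{(a,b,\gamma)}\gamma\|z_b-z_a\|^2.$$

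We can now state the main result.

**Theorem 4.3.** Let Assumptions 2.1 and 2.2 hold, and let $L,H$ satisfy (2). Let $\ell\ge1$, and suppose that $J=0$ or $m_J\ge\ell$. Choose powers of two $\tau_j\le B_j$ and define
$$\Delta_j=\frac{\phi(\tau_j)}{\sqrt{m_{j+1}}}+\frac{M(\tau_j)}{\sqrt{m_jB_j}}\quad(j<J),\qquad\Delta_J=\phi(\tau_J)+M(\tau_J)\sqrt{\frac{\ell}{m_JB_J}},\qquad\Delta=\sum_{j=0}^J\Delta_j.$$
Run the algorithm with
$$\kappa_j=\frac{\Delta_j}{4\Delta},\qquad\eta=\min\Big\{\frac{n^2}{32L},\ \frac{R}{G\Delta+H/\sqrt n}\Big\},$$
where the first entry is infinite if $L=0$. Then, with probability at least $1-e^{-\ell}$,
$$f(y_n)-f(w^*)\le C\Big(\frac{LR^2}{n^2}+\frac{HR}{\sqrt n}+GR\,\Delta\Big).$$

Only the top-level bias enters at full size. The bias at a lower level is divided by $\sqrt{m_{j+1}}$, and the confidence parameter appears only in $\Delta_J$.

To choose the levels for a general $\phi$, fix powers of two $n\le\tau$. For a power of two $B\le\tau$, let $\Gamma(B)$ be the largest power of two not exceeding $\min\{\tau,2M(\tau)^2/\phi(B)^2\}$. Since $M(\tau)\ge\sqrt B\phi(B)$, we have $\Gamma(B)\ge\min\{2B,\tau\}$. Let $D$ be the least number of applications of $\Gamma$ that take $\tau/n$ to $\tau$. Then $D\le\log_2n$.

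**Corollary 4.4.** For every $\phi$, all powers of two $n\le\tau$ and every $\delta\le1/e$, the parameters can be chosen so that the algorithm makes $n$ updates, uses $N\le C\tau(\log\frac1\delta+D^3)$ samples, and with probability at least $1-\delta$ satisfies
$$f(y_n)-f(w^*)\le C\Big(\frac{LR^2}{n^2}+\frac{HR}{\sqrt n}+GR\,\rho(\tau)\Big).$$

In the next statement, constants may depend on $G,R,L$ and the mixing parameters. They do not depend on $\epsilon$, $\delta$ or $d$.

**Corollary 4.5.** For $\delta\le1/e$, accuracy $\epsilon$ is reached with probability at least $1-\delta$ in $O(\epsilon^{-1/2})$ updates if $f$ is smooth, and in $O(\epsilon^{-2})$ updates otherwise. The same runs have the following sample complexities.

* **Geometric mixing, or algebraic mixing with $\theta>1/2$:** $N=O(\epsilon^{-2}\log\frac1\delta)$ for smooth $f$. For nonsmooth $f$, add $(\log^*\frac1\epsilon)^3$ to $\log\frac1\delta$ in the geometric case, and $(\log\log\frac1\epsilon)^3$ in the algebraic case. Here $\log^*$ is the iterated logarithm.
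* **Algebraic mixing with $\theta=1/2$:** $N=O\big(\epsilon^{-2}\log^2\frac1\epsilon\cdot(\log\frac1\delta+\log^3\frac1\epsilon)\big)$.
* **Algebraic mixing with $\theta<1/2$:** $N=O(\epsilon^{-1/\theta}\log\frac1\delta)$.

In the setting of Ma et al., this saves a factor $\epsilon^{-1}$ in samples when $\theta<1/2$ and a factor $\epsilon^{1-1/\theta}$ when $1/2<\theta<1$. It also saves a factor $\epsilon^{-1/2}$ in updates for every mixing rate.

The proof differs from a single-lag analysis in three ways.

* An error that enters $S_t$ at step $t$ and is discarded at step $b$ is paired with the displacement $z_b-z_t$. An error that is never discarded is paired with $w^*-z_t$, which can be much larger.
* The links pay for these displacements at all scales at once. Lemma 4.2 is deterministic and uses no property of the losses, so it can be combined with acceleration.
* The same negative terms absorb the martingale fluctuations of the lower levels. No union bound over steps or levels is needed.

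## 5 Lower Bounds on the Complexity

For the number of updates we use Theorem 1 of Woodworth et al. (2018). Consider any randomized algorithm that makes $n$ sequential rounds of value and gradient queries, with a prescribed finite number of queries per round. In sufficiently high dimension, there is an i.i.d. problem with convex, $G$-Lipschitz, $L$-smooth losses on a ball of diameter $R$ on which its expected error is $\Omega(\min\{LR^2/n^2,GR/\sqrt n\})$. The case $L=\infty$ is included.

A high-probability guarantee gives a guarantee in expectation by running independent copies in parallel and comparing their outputs in one further round. The update counts in Corollary 4.5 are therefore optimal among dimension-free first-order guarantees.

The lower bound on samples holds for all algorithms.

**Theorem 5.1.** Fix $\phi$, $G$, $R$ and an integer $\tau\ge1$. Let $\mathcal W=[-R/2,R/2]$ and $F(w;\xi)=G\xi w$. There are two stationary $\{\pm1\}$-valued processes satisfying Assumption 2.2 such that every estimator $\widehat w$ based on $N$ samples satisfies, for one of them,
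$$\mathbb P\Big(f(\widehat w)-f(w^*)\ge\frac{GR\rho(\tau)}{30}\Big)\ge\frac17e^{-N/(2\tau)}.$$
In particular, for $\delta\le1/49$, an error below $GR\rho(\tau)/30$ with probability $1-\delta$ requires $N\ge\tau\log\frac1\delta$.

This gives the last column of Table 1. Moreover, $\rho(c\tau)\ge\rho(\tau)/\sqrt c$ for integers $c\ge1$. Hence, for such $\delta$ and for every $\phi$, Corollary 4.4 is optimal up to universal constants whenever $\log\frac1\delta\ge D^3$.

## 6 Conclusion

Replacing old gradient estimates removes the product between the number of updates and the decorrelation time. For smooth objectives, it gives the optimal numbers of samples and updates together, under geometric mixing and under algebraic mixing with $\theta\ne1/2$. The same holds for nonsmooth objectives when $\theta<1/2$. In the remaining cases we do not know whether the additive term $D^3$ can be removed. The method requires a bound on $\phi$ and stores the query points of the current top-level block, and it would be useful to relax both requirements.

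## Appendix A. Proof of Proposition 3.1

Put $p=\phi(2P)/2$, $c=\min\{1,1/(n\eta)\}$ and $\nu=\pi B/(c\eta)$.

**The losses.** Let $\mathcal X$ be the finite set of points reachable from $0$ by at most $n$ maps $x\mapsto\Pi_{[-1,1]}(x-\eta i/B)$ with integer $|i|\le2B$. Choose a $C^1$ function $\psi$ such that $\psi=0$ and $\psi'=1$ on $\mathcal X$, while $|\psi|\le1/\nu$ and $|\psi'|\le1$ everywhere. For example, take $\psi(v)=\sum_{x\in\mathcal X}h\chi((v-x)/h)$, where $\chi(v)=v(1-v^2)^2\mathbf 1_{|v|\le1}$ and $h>0$ is small.

A sample is $\xi=(X,Y,U)$. Under $\mu$ its coordinates are independent, $X$ is a sign with mean $p$, and $Y$ is a uniform sign. The variable $U$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Define
$$F(w;\xi)=Xw_1+cUw_2+Y\psi(w_1)\cos(\nu w_2).$$
Both partial derivatives are bounded by $2$, so $\|\nabla F\|\le3$. Also $f(w)=pw_1$ and $f(w^*)=-p$.

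**The process.** Let $s_1=1$ and $s_{t+1}=s_t(-1)^{\sum U}$, where the sum is over the samples used in window $t$. Given the earlier windows, the samples in window $t$ are i.i.d. with law $\mu$, except that $Y$ has mean $-ps_t$.

Each such law has $2d_{\rm TV}$-distance $p$ from $\mu$. By convexity of total variation, Assumption 2.2 holds for $k\le2P$. If $k>2P$ and $\xi_{i+k}$ lies in window $t$, then window $t-1$ lies entirely after time $i$. Since $(-1)^U$ is a uniform sign, $s_t$ is uniform given $\mathcal F_i$. The conditional law of $\xi_{i+k}$ is then exactly $\mu$.

**The iterates.** By induction, $w_1(t)\in\mathcal X$, $w_2(t)\in(c\eta/B)\mathbb Z$, $|w_2(t)|\le(t-1)c\eta\le1$ and $\cos(\nu w_2(t))=s_t$. Indeed, at such a point the gradient is $(X+s_tY,\ cU)$, and the projection does not act on the second coordinate during the first $n$ updates.

Given the past, $-s_tY$ is an independent copy of $X$. Hence $w_1(t)$ is a symmetric random walk projected onto $[-1,1]$, and $\mathbb Ew_1(t)=0$. It follows that $\mathbb Ef(\widehat w)-f(w^*)=p$. ∎

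## Appendix B. Proof of Theorem 4.3

### B.1 Key Lemmas

Call a random vector $Y$ *$s$-sub-Gaussian given $\mathcal G$* if $\mathbb E[e^{\|Y\|^2/s^2}\mid\mathcal G]\le2$. We use three standard facts.

* Sub-Gaussian parameters add under summation, by convexity.
* If $\mathbb P(\|Y\|>s(1+\sqrt x)\mid\mathcal G)\le2e^{-x}$ for all $x>0$, then $Y$ is $Cs$-sub-Gaussian, by integration.
* If $Y$ is centered and $s$-sub-Gaussian given $\mathcal G$, and $v$ is $\mathcal G$-measurable, then
$$\mathbb E[e^{\langle Y,v\rangle}\mid\mathcal G]\le e^{s^2\|v\|^2}.\tag{8}$$

To check (8), put $a=s\|v\|$ and apply Jensen's inequality. Use $e^x\le x+e^{x^2}$ when $a\le1$, and $x\le a^2/2+x^2/(2a^2)$ when $a>1$.

We also use Theorem 3.5 of Pinelis (1994). If $V_l$ are martingale differences in a Hilbert space with $\sum_l\|V_l\|_\infty^2\le s^2$, then $\mathbb P(\|\sum_lV_l\|\ge x)\le2e^{-x^2/(2s^2)}$.

**Proof of Lemma 4.1.** Condition on $\mathcal F_T$ and shift time so that $T=0$. Write $\tau=2^Q$ and $X_i=h(\xi_i)-\int h\,d\mu$ for $B<i\le2B$. Set
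$$\pi_{-1}(i)=i,\qquad\pi_q(i)=2^q(\lfloor i/2^q\rfloor-1)\quad(0\le q\le Q).$$
For $q\ge0$ we have $\pi_q(i)\ge0$ and $2^q\le i-\pi_q(i)<2^{q+1}$. Thus $\pi_q(i)$ decreases in $q$, and Assumption 2.2 gives $\|\mathbb E[X_i\mid\mathcal F_{\pi_q(i)}]\|\le\phi(2^q)$. Define
$$X_{i,q}=\mathbb E[X_i\mid\mathcal F_{\pi_{q-1}(i)}]-\mathbb E[X_i\mid\mathcal F_{\pi_q(i)}],$$
$$e'=\frac1B\sum_i\mathbb E[X_i\mid\mathcal F_{\pi_Q(i)}],\qquad e''=\frac1B\sum_{q=0}^Q\sum_iX_{i,q}.$$
By telescoping, $e'+e''$ is the batch error. Moreover, $\|e'\|\le\phi(\tau)$ and $e''$ is centered. We have $\|X_{i,q}\|\le c_q$, where $c_0=2$ and $c_q=2\phi(2^{q-1})$ for $q\ge1$.

Fix $q$, and let $V_l$ be the sum of $X_{i,q}$ over those $i$ with $\lfloor i/2^q\rfloor=l$. It is $\mathcal F_{2^q(l+1)}$-measurable and centered given $\mathcal F_{2^q(l-1)}$. The even-indexed and odd-indexed $V_l$ therefore form two martingale difference sequences. Each group has at most $2^q$ terms and there are $B$ terms in all, so $\sum_l\|V_l\|_\infty^2\le c_q^22^qB$. By Pinelis's inequality, $e''$ is sub-Gaussian with parameter $CB^{-1/2}\sum_{q=0}^Qc_q2^{q/2}$.

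Finally, monotonicity gives
$$2^{q/2}\phi(2^q)\le2\sum_{2^{q-1}<k\le2^q}\phi(k)/\sqrt k.$$
Hence $\sum_qc_q2^{q/2}\le CM(\tau)$. ∎

**Proof of Lemma 4.2.** For $0\le t\le n$, the point $z_t$ minimizes over $\mathcal W$ the quadratic
$$\Psi_t(u)=\langle S_t,u\rangle+\frac1{2\eta}\Big(\|u-z_0\|^2-\sum_{a<t<b}\gamma\|u-z_a\|^2\Big).$$
For $t\ge1$, define also
$$\Phi_t(u)=\langle S_{t-1},u\rangle+\frac1{2\eta}\Big(\|u-z_0\|^2-\sum_{a<t\le b}\gamma\|u-z_a\|^2\Big).$$
The difference $\Phi_t-\Psi_{t-1}$ involves only links with $a=t-1$. Its value and gradient at $z_{t-1}$ therefore vanish. By (4), $\Phi_t$ is $\frac1{2\eta}$-strongly convex. The first-order optimality condition for $z_{t-1}$ now gives
$$\Phi_t(z_t)\ge\Psi_{t-1}(z_{t-1})+\frac1{4\eta}\|z_t-z_{t-1}\|^2.$$
On the other hand,
$$\Psi_t(z_t)=\Phi_t(z_t)+\langle S_t-S_{t-1},z_t\rangle+\frac1{2\eta}\sum_{a<t=b}\gamma\|z_b-z_a\|^2.$$
Sum over $t$, noting that links with $a=b$ contribute zero. The claim follows from $\Psi_0(z_0)=0$ and $\Psi_n(z_n)\le\Psi_n(u)\le\langle S_n,u\rangle+R^2/(2\eta)$. ∎

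The next lemma is standard. We include a proof by the auxiliary-sequence argument of Nemirovski et al. (2009).

**Lemma B.1.** Let $Y_1,\dots,Y_r$ be adapted to $(\mathcal G_i)$, with $Y_i$ centered and $s$-sub-Gaussian given $\mathcal G_{i-1}$. Then $\sum_iY_i$ is $Cs\sqrt r$-sub-Gaussian given $\mathcal G_0$.

*Proof.* Fix $x>0$ and put $\zeta=1/(s\sqrt{r+x})$. Let $v_1=0$, and let $v_{i+1}$ be the projection of $v_i+\zeta Y_i$ onto the unit ball. Expanding $\|v_{i+1}-u\|^2$, summing, and maximizing over unit vectors $u$ gives
$$\Big\|\sum_iY_i\Big\|\le\sum_i\langle Y_i,v_i\rangle+\frac1{2\zeta}+\frac\zeta2\sum_i\|Y_i\|^2.$$
By (8) and Markov's inequality, $\sum_i\langle Y_i,v_i\rangle>2s\sqrt{rx}$ has conditional probability at most $e^{-x}$. Likewise, $\sum_i\|Y_i\|^2>s^2(r+x)$ has conditional probability at most $2^re^{-r-x}\le e^{-x}$. Outside these events, $\|\sum_iY_i\|\le s\sqrt r(1+3\sqrt x)$. ∎

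To combine the levels, write $Q\preceq c$, for $c>0$, when $\mathbb Ee^{\ell Q/c}\le e^\ell$. Jensen's and Markov's inequalities give the following rules.

* **(R1)** If $Q\preceq c$ and $Q'\preceq c'$, then $Q+Q'\preceq c+c'$. The constant $c$ may always be increased, and $Q\le c$ implies $Q\preceq c$.
* **(R2)** If $\mathbb Ee^{Q/s}\le e^m$ with $s>0$ and $m\ge0$, then $Q\preceq s\max\{m,\ell\}$.
* **(R3)** If $Q\preceq c$, then $\mathbb P(Q>2c)\le e^{-\ell}$.

### B.2 Proof of the Main Result

Write $\bar g_t=\bar g(x_t)$ and $d_t=\|z_t-z_{t-1}\|$. Let $\mathcal T_j$ be the set of steps of level $j$, so $|\mathcal T_j|\le m_j$. For $t\in\mathcal T_j$ with $j<J$, let $(a(t),b(t)]$ be the block of level $j+1$ containing $t$. For $t\in\mathcal T_J$, put $b(t)=\infty$.

**Step 1: Acceleration.** Let $A_t=\sum_{s\le t}\alpha_s$. Then $A_0=0$, $A_n=1$, $\alpha_t/A_t=2/(t+1)$, $\alpha_t\le2/n$ and $\alpha_t^2/A_t\le4/n^2$. Also
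$$A_ty_t=A_{t-1}y_{t-1}+\alpha_tz_t,\qquad\|y_t-x_t\|=\alpha_td_t/A_t.$$
Apply (2) at $x_t$, and then the subgradient inequality with $v=y_{t-1}$ and with $v=w^*$. This gives
$$A_tf(y_t)\le A_{t-1}f(y_{t-1})+\alpha_tf(w^*)+\alpha_t\langle\bar g_t,z_t-w^*\rangle+\frac{2L}{n^2}d_t^2+\frac{2H}nd_t.$$
We have $2L/n^2\le1/(16\eta)$ and $2Hd_t/n\le d_t^2/(16\eta)+16\eta H^2/n^2$. Summing over $t$,
$$f(y_n)-f(w^*)\le\sum_t\alpha_t\langle\bar g_t,z_t-w^*\rangle+\frac1{8\eta}\sum_td_t^2+\frac{16\eta H^2}n.\tag{9}$$

**Step 2: The lifetime of an error.** Define
$$e_t=S_t-S_{t-k_{j(t)}}-\sum_{s\in I_t}\alpha_s\bar g_s,\qquad E_t=S_t-\sum_{s\le t}\alpha_s\bar g_s.$$
We claim that
$$E_t=\sum_{s:\ s\le t<b(s)}e_s.\tag{10}$$
Let $j=j(t)$ and $t'=t-k_j$. Then $E_t=E_{t'}+e_t$ and $t<b(t)$, so (10) follows by induction from two observations.

* If $t'<s<t$, then $j(s)<j$. Hence $k_{j(s)+1}$ divides $t$, and $b(s)\le t$.
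* If $s\le t'$, then $b(s)\notin(t',t]$. For $j(s)<j$, this holds because $k_{j(s)+1}$ divides $t'$. For $j\le j(s)<J$, it holds because $b(s)$ is a multiple of $k_{j+1}$ and $(t',t]$ contains no such multiple. For $j(s)=J$ it is trivial.

Put $u_t=z_{b(t)}$ if $j(t)<J$, and $u_t=w^*$ otherwise. By (10), each $e_t$ enters $E$ at step $t$ and leaves at step $b(t)$. Therefore
$$-\sum_t\langle E_t-E_{t-1},z_t-w^*\rangle=\sum_t\langle e_t,u_t-z_t\rangle\le\sum_t\Big(\langle e_t,u_t-z_{t-1}\rangle+2\eta\|e_t\|^2+\frac{d_t^2}{8\eta}\Big).$$
Substitute $\alpha_t\bar g_t=(S_t-S_{t-1})-(E_t-E_{t-1})$ into (9) and apply Lemma 4.2. The terms $d_t^2$ cancel, leaving
$$f(y_n)-f(w^*)\le\frac{R^2}{2\eta}+\frac{16\eta H^2}n+\sum_{j=0}^JQ_j.\tag{11}$$
Here
$$Q_J=\sum_{t\in\mathcal T_J}\big(\langle e_t,w^*-z_{t-1}\rangle+2\eta\|e_t\|^2\big).$$
For $j<J$, with $v_t=z_{a(t)}-z_{t-1}$,
$$\begin{aligned}Q_j={}&\sum_{I=(a,b]}\Big(\Big\langle\sum_{t\in I\cap\mathcal T_j}e_t,\ z_b-z_a\Big\rangle-\frac{\kappa_j}{2\eta}\|z_b-z_a\|^2\Big)\\&+\sum_{t\in\mathcal T_j}\Big(\langle e_t,v_t\rangle-\frac{\kappa_j}{2\eta r_j}\|v_t\|^2+2\eta\|e_t\|^2\Big),\end{aligned}$$
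where $I$ runs over the blocks of level $j+1$.

**Step 3: The batch errors.** Attach an independent uniform variable to each sample and use it to draw that sample's index in (5). The enlarged process satisfies Assumption 2.2 with the same $\phi$ and limit law $\mu\otimes\mathrm{Unif}$. Let $\mathcal G_t$ be generated by the enlarged samples consumed through step $t$. Their number is deterministic, and $x_1,\dots,x_t$ are $\mathcal G_{t-1}$-measurable.

For $t\in\mathcal T_j$ we have $\omega_t\le2/m_j$. Lemma 4.1 therefore gives a $\mathcal G_t$-measurable decomposition $e_t=e_t'+e_t''$. Here $\|e_t'\|\le\beta_j$, and $e_t''$ is centered and $\sigma_j$-sub-Gaussian given $\mathcal G_{t-1}$, with
$$\beta_j=\frac{2G\phi(\tau_j)}{m_j},\qquad\sigma_j=\frac{CGM(\tau_j)}{m_j\sqrt{B_j}}.$$

**Step 4: The lower levels.** Fix $j<J$ and drop the index from $\kappa_j,r_j,\beta_j,\sigma_j$. Put $V_I=\sum_{t\in I\cap\mathcal T_j}e_t''$. By Young's inequality, the term of block $I$ in $Q_j$ is at most $\frac\eta\kappa(r^2\beta^2+\|V_I\|^2)$. Similarly,
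$$\langle e_t',v_t\rangle-\frac\kappa{4\eta r}\|v_t\|^2\le\frac{\eta r\beta^2}\kappa.$$
Since $\kappa\le1/4$, we also have $2\eta\|e_t\|^2\le\frac\eta\kappa(\beta^2+\|e_t''\|^2)$. Using $m_{j+1}r=m_j$, we obtain
$$Q_j\le\frac\eta\kappa\Big(3m_jr\beta^2+\sum_I\|V_I\|^2+\sum_{t\in\mathcal T_j}\|e_t''\|^2\Big)+Q_j',$$
where
$$Q_j'=\sum_{t\in\mathcal T_j}\Big(\langle e_t'',v_t\rangle-\frac\kappa{4\eta r}\|v_t\|^2\Big).$$
We bound the three random terms by successive conditioning and (R2), using $m_j\ge m_{j+1}\ge\ell$.

* We have $\mathbb E\exp(\sum_{t\in\mathcal T_j}\|e_t''\|^2/\sigma^2)\le2^{m_j}$. Hence $\sum_{t\in\mathcal T_j}\|e_t''\|^2\preceq m_j\sigma^2$.
* For $I=(a,b]$, the vector $V_I$ is $\mathcal G_b$-measurable. By Lemma B.1 it is $C\sigma\sqrt r$-sub-Gaussian given $\mathcal G_a$. Hence $\sum_I\|V_I\|^2\preceq Cr\sigma^2m_{j+1}=Cm_j\sigma^2$.
* The vector $v_t$ is $\mathcal G_{t-1}$-measurable. With $s=4\eta r\sigma^2/\kappa$, inequality (8) gives $\mathbb Ee^{Q_j'/s}\le1$. Hence $Q_j'\preceq s\ell\le4\eta m_j\sigma^2/\kappa$.

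Now $m_jr\beta^2=4G^2\phi(\tau_j)^2/m_{j+1}$ and $m_j\sigma^2=CG^2M(\tau_j)^2/(m_jB_j)$. Both are at most $CG^2\Delta_j^2$. By (R1),
$$Q_j\preceq\frac{C\eta G^2\Delta_j^2}{\kappa_j}=4C\eta G^2\Delta\,\Delta_j\le4CGR\,\Delta_j,$$
where the last step uses $\eta\le R/(G\Delta)$.

**Step 5: The top level.** The bounded parts satisfy
$$\sum_{t\in\mathcal T_J}\langle e_t',w^*-z_{t-1}\rangle\le m_J\beta_JR\le2GR\Delta_J.$$
For the centered parts, apply (8) and then (R2) with $s=\sigma_JR\sqrt{m_J/\ell}$ and $m=\ell$. This gives
$$\sum_{t\in\mathcal T_J}\langle e_t'',w^*-z_{t-1}\rangle\preceq\sigma_JR\sqrt{m_J\ell}\le CGR\Delta_J.$$
Finally, since $\max\{m_J,\ell\}\le m_J\ell$,
$$2\eta\sum_{t\in\mathcal T_J}\|e_t\|^2\preceq4\eta\big(m_J\beta_J^2+m_J\ell\sigma_J^2\big)\le C\eta G^2\Delta_J^2\le CGR\Delta_J.$$
Thus $Q_J\preceq CGR\Delta_J$.

**Step 6: Conclusion.** By (R1) and (R3), $\sum_jQ_j\le CGR\Delta$ with probability at least $1-e^{-\ell}$. The choice of $\eta$ gives
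$$\frac{R^2}{2\eta}+\frac{16\eta H^2}n\le\frac{16LR^2}{n^2}+\frac{GR\Delta}2+\frac{17HR}{\sqrt n}.$$
Substituting both bounds into (11) proves the theorem. ∎

## Appendix C. Proofs of Corollaries 4.4 and 4.5

**Proof of Corollary 4.4.** Let $\Lambda$ be the least power of two that is at least $D^2$. Let $\ell$ be the least power of two that is at least $\max\{\Lambda,\log\frac1\delta\}$.

If $n\le\ell$, take $J=0$, $B_0=\ell\tau/n$ and $\tau_0=\tau$. Then $\Delta\le2\rho(\tau)$ and $N=2\ell\tau$.

If $n>\ell$, define
$$q_0=\Lambda\tau/n,\qquad q_{j+1}=\min\{\Gamma(q_j),\Lambda\tau/\ell\},$$
and stop at the first $J$ with $q_J=\Lambda\tau/\ell$. These are strictly increasing powers of two. The map $\Gamma$ is nondecreasing, $q_0\ge\tau/n$ and $\Lambda\tau/\ell\le\tau$, so $1\le J\le D$.

Set $m_j=\Lambda\tau/q_j$, so that $m_0=n$ and $m_J=\ell$. Take $B_j=\tau_j=q_j$ for $j<J$, and $B_J=\tau_J=\tau$. Then $\Delta_J\le2\rho(\tau)$. For $j<J$, the definition of $\Gamma$ gives
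$$\Delta_j=\frac{\phi(q_j)\sqrt{q_{j+1}}+M(q_j)}{\sqrt{\Lambda\tau}}\le\frac{(\sqrt2+1)\rho(\tau)}D.$$
Hence $\Delta\le5\rho(\tau)$, while (7) gives $N\le2(D\Lambda+\ell)\tau$. Theorem 4.3 completes the proof in both cases. ∎

**Proof of Corollary 4.5.** Take $n$ to be a power of two of order $\epsilon^{-1/2}$ in the smooth case, with $H=0$. Otherwise take it of order $\epsilon^{-2}$, with $(L,H)=(0,2G)$. Suitable constants make the first two error terms at most $\epsilon/2$ in total. Below, $\tau\ge n$ is a power of two of the stated order, with a sufficiently large constant.

* **Geometric mixing, or algebraic mixing with $\theta>1/2$.** Here $M$ is bounded, so take $\tau\asymp\epsilon^{-2}$ in Corollary 4.4. It remains to bound $D$. Since $M\ge1$, we have $\Gamma(B)\ge\min\{\tau,\phi(B)^{-2}\}$.

  In the algebraic case, $\Gamma(B)\ge\min\{\tau,B^{\theta+1/2}\}$ once $B$ exceeds a constant, which takes $O(1)$ doublings. Each further application multiplies $\log B$ by at least $\theta+1/2>1$ until $\tau$ is reached. Thus $D=O(\log\log\tau)$. For smooth $f$, the starting point is $\tau/n\asymp\tau^{3/4}$, so $D=O(1)$.

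  A geometric coefficient is $O(1/k)$, so the same bounds hold. In addition, $\Gamma(\Gamma(B))\ge\min\{\tau,2^B\}$ once $B$ exceeds a constant, which gives $D=O(\log^*\tau)$.

* **Algebraic mixing with $\theta=1/2$.** Here $M(\tau)\asymp\log\tau$. Take $\tau\asymp\epsilon^{-2}\log^2\frac1\epsilon$ in Corollary 4.4 and use $D\le\log_2n$.

* **Algebraic mixing with $\theta<1/2$.** Here $\rho(B)\asymp B^{-\theta}$. Take $\tau\asymp\epsilon^{-1/\theta}$, and let $\ell$ be the least power of two that is at least $\log\frac1\delta$. If $n\le\ell$, use the single level from the preceding proof.

  Otherwise fix $1<\nu<1/(2\theta)$, and set $J=\log_2(n/\ell)$ and $m_{J-i}=2^i\ell$. Let $B_{J-i}=\tau_{J-i}$ be the least power of two that is at least $2^{-\nu i}\tau$. Then
$$\Delta_{J-i}=O\big(\tau^{-\theta}2^{-(1/2-\nu\theta)i}\big),\qquad N\le2\sum_{i=0}^J2^i\ell\,(1+2^{1-\nu i}\tau)=O(n+\ell\tau).$$
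  Thus $\Delta=O(\tau^{-\theta})$ and $N=O(\ell\tau)$, and Theorem 4.3 applies. ∎

## Appendix D. Proof of Theorem 5.1

Put $s=1/(2\sqrt\tau)$. Under $\mathbb P_\pm$, let $(Z_t)_{t\in\mathbb Z}$ be i.i.d. $\mathcal N(\pm s,1)$. Independently, let $(K_t)$ be i.i.d. on $\{1,\dots,\tau+1\}$, with $\mathbb P(K_t>k)=\phi(k)/2$ for $1\le k\le\tau$. Define the stationary process
$$\xi_t=\operatorname{sign}(Z_t+Z_{t-1}+\dots+Z_{t-K_t+1}).$$

**Mixing.** On the event $K_{t+k}\le k$, the sample $\xi_{t+k}$ uses only variables after time $t$. Its conditional law given the past and its marginal law therefore share a component of mass $\mathbb P(K_{t+k}\le k)$. Their total variation distance is at most $\phi(k)/2$, as required.

**Separation.** Let $\Phi$ be the standard normal distribution function. The two means are $\pm\vartheta$, where $\vartheta=\mathbb E[2\Phi(s\sqrt{K_1})-1]$. We have $s\sqrt{K_1}\le1$, and $2\Phi(x)-1\ge2x/3$ on $[0,1]$ by concavity. Also
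$$\mathbb E\sqrt{K_1}=1+\sum_{k=1}^\tau(\sqrt{k+1}-\sqrt k)\frac{\phi(k)}2\ge\frac{M(\tau)}5.$$
Hence $\vartheta\ge\rho(\tau)/15$. The error is at least $GR\vartheta/2\ge GR\rho(\tau)/30$ on $\{\widehat w\ge0\}$ under $\mathbb P_+$, and on $\{\widehat w<0\}$ under $\mathbb P_-$.

**Indistinguishability.** The first $N$ samples are a function of the $K_t$ and of $Z_{1-\tau},\dots,Z_N$. The Kullback–Leibler divergence between their two laws is therefore at most $2s^2(N+\tau)=\frac N{2\tau}+\frac12$.

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\mathbb P_+(A)+\mathbb P_-(A^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $A$. Apply it to $A=\{\widehat w\ge0\}$, noting that independent randomization of the estimator does not change the divergence. One of the two error probabilities is at least $\frac14e^{-1/2}e^{-N/(2\tau)}\ge\frac17e^{-N/(2\tau)}$.

Finally, for $\delta\le1/49$, a failure probability of at most $\delta$ forces $N\ge2\tau\log\frac1{7\delta}\ge\tau\log\frac1\delta$. ∎
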